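# The subgradient-based neural network for support vector machines with indefinite kernels need not converge in the large-sample limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xue proved that, on every finite training set, their subgradient-based neural network (SGNN) for support vector machines with indefinite kernels has a trajectory of finite length that converges to one critical point. We show that this result cannot be made uniform in the sample size $n$. Take the sigmoid kernel with any positive slope and any offset in dimension at least $3$, or the Epanechnikov kernel with any exponent $p>0$ in dimension at least $\lfloor4^p\rfloor+2$. Start the network at zero with cost $\gamma=C/n$, where $C$ is a sufficiently large constant. We construct a bounded, discrete, noise-free distribution, depending on the kernel and on $C$, for which the large-sample limit of SGNN does not converge. Its state, decision function and test error oscillate forever. On $n$ independent samples, SGNN makes at least $n^{1/4}/\ln^3n$ swings of fixed amplitude with high probability. For bounded positive semidefinite kernels, the total variation of the kernel expansion is bounded independently of $n$.

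## 1. Introduction

Support vector machines (SVMs) are often trained with kernels that are not positive semidefinite [7, 8]. Let $k:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous and symmetric, and let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be training data. With $Q=(y_iy_jk(x_i,x_j))_{i,j}$, the dual problem is

$$\min_{\alpha\in\mathcal P}\ \tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha,\qquad \mathcal P=\Big\{\alpha\in[0,\gamma]^n:\sum_i y_i\alpha_i=0\Big\}.\tag{1}$$

A point is classified by the sign of $F+\beta$. Here $F=\sum_i y_i\alpha_ik(x_i,\cdot)$ is the kernel expansion, and $\beta=y_i-F(x_i)$ for an index with $0<\alpha_i<\gamma$.

Liu and Xue [9] solve (1) by SGNN, the subgradient flow of an exact penalty function. A feasible state stays feasible and follows the projected gradient [9, Theorem 3.1, Remark 1 and Proposition 4]. Started at zero, SGNN is therefore

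$$\dot\alpha=\pi_{T_{\mathcal P}(\alpha)}(\mathbf 1-Q\alpha),\qquad\alpha(0)=0.\tag{2}$$

Building on [5], they use the Łojasiewicz inequality to prove finite length and convergence, whatever the signature of $Q$.

In this paper, we ask whether these properties persist as more data are drawn from a fixed distribution. We put $\gamma=C/n$, which keeps the weight of the average hinge loss fixed. After a change of time scale, (2) then has a large-sample limit.

Several negative results on gradient dynamics are known. Smooth gradient flows in the plane may fail to converge [11], but those objectives are not analytic. Convex gradient flows in Hilbert space converge weakly when a minimizer exists [4], though not always strongly [2]. Exponential transients in symmetric networks [13] and dimension-dependent lower bounds on path length [6] use a separately designed objective in each dimension.

The closest work is that of Park and Pego [12] on the equation $\partial_tu=-f(u)+\int f(u)$. Under suitable hypotheses, they prove convergence when $u$ takes finitely many values, and they give nonconvergent solutions with infinitely many values. We borrow their idea of successive transitions in ever smaller populations. Their transitions are timed by initial values extremely close to unstable ones. In (2), the initial state is prescribed and the data are random. We therefore let each transition be triggered by the oscillation itself, which makes the construction tolerate sampling errors.

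Theorem 4.1 applies to any kernel that has a certain finite configuration of points, called a seesaw. For every sufficiently large $C$, it gives a discrete distribution on which the limiting network never converges and the $n$-sample network makes at least $n^{1/4}/\ln^3n$ swings with high probability. We find seesaws for both kernel families used in the experiments of [9], under the restrictions stated in the abstract, and for a linear kernel with two negative squares. Theorem 4.2 shows that such oscillation of $F$ is impossible for bounded positive semidefinite kernels.

Section 2 defines the large-sample limit. Section 3 constructs the distribution and studies its dynamics. Section 4 proves the bounds on length, Section 5 treats the specific kernels, and Section 6 concludes. We use the following notation.

- $\mathbf 1$: the all-ones vector; $e_i$: orthonormal coordinate vectors.
- $T_A$, $N_A$, $\pi_A$: the tangent cone, normal cone and projector of a closed convex set $A$.
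- A *zero-sum* vector: one whose entries add up to zero.
- $\operatorname{Var}(F)=\sup_x\int_0^\infty|\partial_tF_t(x)|\,dt$: the total variation of the kernel expansion.

## 2. Preliminaries

A *weighted data set* is a countable family $(x_i,y_i,w_i)$ with the points in a compact set $X$, $w_i\ge0$, and $\sum_iw_i=C$. A *flow* consists of Lipschitz functions $a_i:[0,\infty)\to[0,1]$ with $a_i(0)=0$ and a bounded measurable function $\beta$ such that, for almost all $t$,

$$\begin{gathered}\dot a_i\in r_i-N_{[0,1]}(a_i),\qquad \sum_iw_iy_ia_i=0,\\ r_i=1-y_i(F_t(x_i)+\beta),\qquad F_t=\sum_iw_iy_ia_i\,k(x_i,\cdot).\end{gathered}\tag{3}$$

Thus $a_i$ has velocity $r_i$ unless an endpoint stops it. Write $\|a\|_w^2=\sum_iw_ia_i^2$.

**Proposition 1.**

(i) *There is a flow with $|\beta|\le1+C\max_{X\times X}|k|$.*

(ii) *The coordinates of positive weight, and hence $F_t$, are unique. So is $\beta$, at almost all times when one of these coordinates lies in $(0,1)$.*

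(iii) *Consider a sequence of weighted data sets in $X$ whose points converge and whose weights converge in $\ell^1$. Along a subsequence, the functions $a_i$ and $\int_0^t\beta$ from (i) converge locally uniformly to those of a flow of the limiting data.*

*Proof.* For two flows $a,a'$, monotonicity of the normal cone gives
$$\tfrac12\tfrac d{dt}\|a-a'\|_w^2\le C\max_{X\times X}|k|\,\|a-a'\|_w^2,$$
because the offsets cancel by the equality constraint. Gronwall's inequality gives uniqueness. An interior coordinate determines $\beta$ through $\dot a_i=r_i$. This proves (ii).

In (iii), the $a_i$ are uniformly Lipschitz. Pass to a subsequence on which each converges locally uniformly and $\beta$ converges weak-$*$. The inclusion in (3) is equivalent to
$$\tfrac12(a_i(t)-c)^2-\tfrac12(a_i(t')-c)^2\le\int_{t'}^tr_i(a_i-c)\qquad(c\in[0,1],\ t'<t).$$
This inequality and the equality constraint pass to the limit.

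For (i), suppose first that finitely many weights are positive. The projected gradient flow on the corresponding polytope, in the norm $\|\cdot\|_w$, exists [1, 3]. Let $u_i(\beta)$ be the projection of $r_i$ onto $T_{[0,1]}(a_i)$. The continuous function $\sum_iw_iy_iu_i(\beta)$ is nonnegative at the left end of the stated range of $\beta$ and nonpositive at the right end. At its least zero in that range, $u(\beta)$ is the projected gradient. Coordinates of weight zero are obtained by solving their scalar inclusions. Truncation and the argument for (iii) give the general case. ∎

Let $P$ give probability $w_i/C$ to $(x_i,y_i)$. We call (3) the *population flow* of $P$.

Draw $n$ indices independently, let index $i$ occur $n_i$ times, and put $w_i^{(n)}=Cn_i/n$. If $a^{(n)}$ is a flow for these weights, assigning $\gamma a_i^{(n)}(t/\gamma)$ to every copy of index $i$ gives the solution of (2). Almost surely $w^{(n)}\to w$ in $\ell^1$. By Proposition 1, the population flow is thus the limit of the rescaled SGNN on every bounded time interval. Rescaling time does not change lengths.

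## 3. SGNN near a segment of equilibria

### 3.1. The construction and some estimates

#### 3.1.1. Seesaws

**Definition.** A *seesaw* for $k$ consists of finitely many labelled points $(z_i,y_i)$, $i\in S$, two further points $\zeta$ and $x_0$, and two functions
$$\bar s=\sum_{i\in S}\bar g_ik(z_i,\cdot)+\bar\beta,\qquad U=\sum_{i\in S}v_ik(z_i,\cdot)+\beta_v,$$
where $\bar g$ and $v$ are zero-sum. With $K=(k(z_i,z_j))_{i,j\in S}$, we require the following.

- **(S1)** For $i\in S$, we have $y_i\bar g_i>0$, $\bar s(z_i)=y_i$ and $U(z_i)=0$.
- **(S2)** For zero-sum $c$, we have $c^TKc\ge0$, with equality only for multiples of $v$.
- **(S3)** We have $\bar s(\zeta)=1$ and $U(\zeta)=0$. Both functions are $C^1$ near $\zeta$, with linearly independent gradients.
- **(S4)** The quadratic form of $k$ on $\{z_i\}_{i\in S}\cup\{\zeta\}$ is negative at some zero-sum vector.
- **(S5)** We have $\bar s(x_0)=0$ and $U(x_0)\ne0$.

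We call the $z_i$ the *core*. For large cost, the SVM on the core has a segment of solutions, with decision functions $\bar s+\theta U$. We will add light points near $\zeta$ that push $\theta$ back and forth. Fix $\star\in S$ with $v_\star\neq0$.

**Property 1.** *There is a continuous symmetric function $\Gamma$ with $\Gamma(\zeta,\zeta)<0$ such that the following holds. Let*
$$s=\sum_{i\in S}g_ik(z_i,\cdot)+\sum_j\nu_jk(x_j,\cdot)+\beta,$$
*where the $x_j$ lie in a fixed compact set, $\nu$ is summable, and $\sum_i g_i+\sum_j\nu_j=0$. Put $\eta_i=s(z_i)-y_i$ and $\theta=(g_\star-\bar g_\star)/v_\star$. Then, uniformly on compact sets,*

$$s=\bar s+\theta U+\sum_j\nu_j\Gamma(\cdot,x_j)+O(\|\eta\|).\tag{4}$$

*Moreover,*

$$g=\bar g+\theta v+O\Big(\|\eta\|+\sum_j|\nu_j|\Big),\qquad \sum_{i\in S}v_i\eta_i=\sum_j\nu_jU(x_j).\tag{5}$$

*Proof.* Let $S'=S\setminus\{\star\}$. By (S2), the map
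$$(c,b)\mapsto(K_{S'S'}c+b\mathbf 1,\ \mathbf 1^Tc)\tag{6}$$
is injective, hence invertible. Let $\mathcal V$ be the space of functions $\sum_{S'}c_ik(z_i,\cdot)+b$ with zero-sum $c$. It has a basis $(\lambda_i)_{i\in S'}$ with $\lambda_i(z_j)=\delta_{ij}$. The measure
$$\chi_x=\delta_x-\sum_{i\in S'}\lambda_i(x)\delta_{z_i}$$
annihilates $\mathcal V$, and $\chi_{z_i}=0$ for $i\in S'$. Define $\Gamma(x,z)=\iint k\,d\chi_x\,d\chi_z$.

Any measure $\sum_lc_l\delta_{u_l}$ of total mass zero is the sum of $\sum_lc_l\chi_{u_l}$ and a measure of mass zero on the points of $S'$. The latter is orthogonal to every $\chi_x$ for the form of $k$. Applying $\chi_x$ to $\varphi=\sum_lc_lk(u_l,\cdot)+b$ therefore gives
$$\varphi(x)=\sum_{i\in S'}\lambda_i(x)\varphi(z_i)+\sum_lc_l\Gamma(x,u_l).$$
Taking $\varphi=U$ gives $U=v_\star\Gamma(\cdot,z_\star)$. Taking $\varphi=s-\bar s$ then gives (4).

In particular, $\Gamma(z_\star,z_\star)=\Gamma(\zeta,z_\star)=0$. By the same decomposition, the form in (S4) is a nonnegative term plus $c_\zeta^2\Gamma(\zeta,\zeta)$. Hence $\Gamma(\zeta,\zeta)<0$.

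The vector $g-\bar g-\theta v$ is supported on $S'$, so invertibility of (6) gives the first part of (5). The second follows by expanding $\sum_iv_i(s-\bar s)(z_i)$ and using symmetry of $k$ and (S1). ∎

#### 3.1.2. The distribution

Multiplying $k$ by a positive constant and dividing the weights by it leaves (3) unchanged. We may therefore assume $\Gamma(\zeta,\zeta)=-1$. Rescaling $v$ and $U$, we may also assume
$$|v_i|\le|\bar g_i|/8,\qquad 0<B_0:=-U(x_0)\le1/8.$$
Fix $C$ with $\Lambda:=C/\sum_i|\bar g_i|\ge10^5$. Let $\mu>0$ be small, and put
$$\varepsilon=\frac1{100},\qquad m_q=\frac{\mu}{(q+9)\ln^2(q+9)},\qquad\sigma_q=(-1)^{q-1}\qquad(q\ge1).$$
Then $m_q/2\le m_{q+1}\le m_q$ and $2\sum_qm_q<49m_1$.

We add *light points* $x_0,x_1,x_2,\dots$, all labelled $+1$, whose indices are regarded as disjoint from $S$. The point $x_0$ is the one in (S5), and its weight is $\bar w_0=\varepsilon m_1^2/B_0$. The others come in pairs, with the following weights and parameters.

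| $j$ | $\bar w_j$ | $A_j$ | $B_j$ |
|---|---|---|---|
| $2q-1$ | $m_q$ | $-\varepsilon m_q$ | $\sigma_q\varepsilon m_q$ |
| $2q$ | $m_q$ | $m_q/2$ | $-\sigma_q\varepsilon(2m_q+m_{q+1}^2/m_q)$ |

We have $|B_j|\le3\varepsilon\bar w_j$ for $j\ge1$, and by induction

$$\sum_{j=0}^{2q-2}\bar w_jB_j=\sigma_q\varepsilon m_q^2.\tag{7}$$

Write $G_{jl}=-\Gamma(x_j,x_l)$. We choose $x_1,x_2,\dots$ successively so that

$$-U(x_j)=B_j,\qquad 1-\bar s(x_j)+\sum_{0\le l<j}G_{jl}\bar w_l=A_j.\tag{8}$$

To do so, use (S3) to take a continuous local right inverse $\psi$ of $(1-\bar s,-U)$ with $\psi(0,0)=\zeta$. For $x_j=\psi(\xi,B_j)$, condition (8) becomes
$$\xi=A_j+\sum_{0\le l<j}\bar w_l\,\Gamma(\psi(\xi,B_j),x_l).$$
On a fixed interval around zero, the right side is continuous and $O(\mu)$, uniformly in $j$. The intermediate value theorem gives a solution $\xi=O(\mu)$. Consequently, as $\mu\to0$, we have $x_j\to\zeta$ and $G_{jl}\to1$ uniformly in $j,l\ge1$.

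Finally, give the core the weights $\bar w_i=(1-M/C)\Lambda|\bar g_i|$, where $M=\sum_{j\ge0}\bar w_j$. The total weight is $C$. Let $P$ be the distribution with probabilities $\bar w/C$. Its labels are deterministic, since $\bar s=-1$ at its negative points and $\bar s\ge0$ at its positive points.

### 3.2. Dynamic properties

To include sampling errors, we keep the points fixed and perturb the weights. Call $w\ge0$ *$N$-admissible* if its total is $C$ and

$$\|w-\bar w\|_\infty\le\mu m_N^2.\tag{9}$$

For small $\mu$, the light points then have total weight at most $50m_1$, and $w_0=O(\mu^2)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to0$. They may depend on the seesaw and on $C$, but they are uniform in $N$, in admissible $w$, in time and in all indices.

For a state $a$, put $g_i=w_iy_ia_i$ on the core. Define $\hat s=F+\hat\beta$ and $\eta_i=\hat s(z_i)-y_i$, with $\hat\beta$ chosen so that $\sum_Sw_i\eta_i=0$. Let $\theta$ be as in Property 1, and set
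$$R^2=\sum_Sw_i\eta_i^2,\qquad \omega=\sum_S\frac{v_i^2}{w_i},\qquad \Theta=\frac1\omega\sum_S\frac{v_i(g_i-\bar g_i)}{w_i},$$
$$b=\beta-\hat\beta,\qquad f=\sum_{j\ge0}w_ja_jB_j,\qquad D=\sum_{j\ge0}w_j|\dot a_j|.$$
By (5), $\Theta=\theta+O(R+\mu)$. By (4) and (8),

$$r_j=A_j+B_j\theta+\sum_{l\ge0}G_{jl}w_la_l-\sum_{0\le l<j}G_{jl}\bar w_l-b+O(R)\qquad(j\ge1),\tag{10}$$

$$r_0=1+B_0\theta-b+O(R+\mu).\tag{11}$$

**Property 2.** *There are $R_0,\lambda>0$ such that, for small $\mu$, the core coordinates lie in $(0,1)$ whenever $|\theta|\le4$ and $R\le R_0$. At almost all such times,*

$$|b|=O(D),\qquad\dot\Theta=f/\omega,\qquad\frac d{dt}R^2\le-3\lambda R^2+O(D^2+f^2).\tag{12}$$

*The same holds if some light coordinates are held fixed.*

*Proof.* For small $R_0$ and $\mu$, (5) gives $0<y_ig_i<2|\bar g_i|<w_i$. The core coordinates are therefore interior, and $\dot g_i=-w_i(\eta_i+b)$.

Differentiating the equality constraint gives $b\sum_Sw_i=\sum_{j\ge0}w_j\dot a_j$. Also $\sum_Sv_i\eta_i=-f$ by (5). These identities give the first two assertions of (12).

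For the zero-sum vector $c_i=w_i\eta_i$,
$$\tfrac12\tfrac d{dt}R^2=\sum_Sc_i\dot F(z_i)=-c^TKc+O(RD).$$
By (S2), the form $c^TKc+(\sum_Sv_ic_i/w_i)^2$ is uniformly positive definite on zero-sum vectors. Its second term equals $f^2$ here. Young's inequality completes the proof. ∎

We say that a state is *ready for stage $q$* if
$$a_j=1\ \ (0\le j\le2q-2),\qquad a_j=0\ \ (j\ge2q-1),\qquad R\le m_q^{3/2},\qquad-3\le\sigma_q\Theta\le\tfrac14.$$

**Proposition 2.** *For small $\mu$ and any admissible weights, the flow becomes ready for stage $1$ in finite time.*

*Proof.* As $\mu\to0$, the weights tend in $\ell^1$ to $\Lambda|\bar g_i|$ on the core and to zero elsewhere. By (S1), the limiting flow satisfies
$$a_i=\frac{1-e^{-\Lambda t}}\Lambda\quad(i\in S),\qquad F_t+\beta=(1-e^{-\Lambda t})\bar s.$$
Proposition 1 shows that $\int_{t'}^tr_j\to\int_{t'}^te^{-\Lambda u}du\le1/\Lambda$, uniformly in $j\ge1$ on bounded time intervals. Also $a_j(t)\le\sup_{t'\le t}\int_{t'}^tr_j$. Given $\delta>0$, we can therefore choose $T$ such that, for all sufficiently small $\mu$,
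$$R(T)\le\delta,\qquad|\theta(T)|\le\delta,\qquad\sup_{j\ge1}a_j(T)\le2/\Lambda.$$

Follow the flow on $[T,T+\mu^{-3/2}]$ for as long as
$$R\le2\delta,\qquad|\theta|\le\tfrac12,\qquad\sup_{j\ge1}a_j\le3/\Lambda.\tag{13}$$
The implied constants below do not depend on $\delta$ or $T$. Equations (10) and (11) give $D=O(\mu^2+\mu R+\mu|b|)$. Since $|b|=O(D)$, both quantities are $O(\mu^2+\mu R)$. Moreover $f=O(\mu^2)$. Hence (12) yields
$$R\le\delta e^{-\lambda(t-T)}+O(\mu^2),\qquad|\Theta|+|\theta|=O(\delta+\mu^{1/2}).$$

Under (13), for every $j\ge1$,
$$A_j+B_j\theta-\sum_{1\le l<j}G_{jl}\bar w_l\le-\frac{\varepsilon m_1}2,\qquad\sum_{l\ge1}G_{jl}w_la_l\le\frac{165m_1}\Lambda<\frac{\varepsilon m_1}4.$$
The first inequality follows from the table for $j=1$, and from the term $l=1$ for $j\ge2$. Thus
$$r_j\le-\varepsilon m_1/5+O(\delta e^{-\lambda(t-T)}),\qquad a_j\le2/\Lambda+O(\delta).$$

Choose first $\delta$ and then $\mu$ small. All bounds in (13) remain strict, so they hold on the whole interval, and $|\Theta|\le1/4$ there. On the second half of the interval, $r_j\le-\varepsilon m_1/6$ for $j\ge1$, and $r_0\ge1/2$. At its end we therefore have $a_j=0$ for $j\ge1$, $a_0=1$, and $R=O(\mu^2)\le m_1^{3/2}$. ∎

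**Theorem 3.1.** *For all sufficiently small $\mu$, every $N\ge1$ and every $N$-admissible $w$, there are times $t_1<\dots<t_N$ such that the state at $t_q$ is ready for stage $q+1$ and*
$$\tfrac13\le\sigma_q\Theta(t_q)\le3.$$
*For $w=\bar w$, the sequence is infinite and $t_q\to\infty$.*

*Proof.* We use induction, beginning with Proposition 2. Suppose the state is ready for stage $q\le N$. Write
$$m=m_q,\qquad\sigma=\sigma_q,\qquad u=a_{2q-1},\qquad u'=a_{2q}.$$
Hold all other light coordinates fixed, and solve the finite-dimensional projected system for $u$, $u'$ and the core. We first analyze this solution, and then check that it solves the full system. We work while $|\theta|\le4$ and $R\le2m^{3/2}$. Neither bound will be reached.

*Step 1: reduced equations.* By (9) and $qm_q=O(\mu)$,
$$\sum_{l=0}^{2q}|w_l-\bar w_l|=o(m),\qquad\sum_{l=0}^{2q}|w_l-\bar w_l|\,|B_l|=o(m^2).$$
Hence (10) becomes

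$$r_j=A_j+B_j\theta+\sum_{l\ge j}G_{jl}\bar w_la_l-\sum_{1\le l<j}G_{jl}\bar w_l(1-a_l)-b+o(m).\tag{14}$$

The two moving light coordinates have $|r_j|\le O(m)+|b|$. Since $|b|=O(D)$, we obtain $D+|b|=O(m^2)$. Equations (7) and (14) now give

$$\begin{aligned}
r_{2q-1}/m&=\varepsilon(\sigma\Theta-1)+u+u'+o(1),\\
\big|r_{2q}/m-(u+u'-\tfrac12)\big|&\le12\varepsilon+o(1),\\
\sigma f/(\varepsilon m^2)&=1+u-(2+m_{q+1}^2/m^2)\,u'+o(1).
\end{aligned}\tag{15}$$

In particular, $|\dot\Theta|=O(m^2)$. With time measured from the start of the stage, (12) gives

$$R^2\le m^3e^{-3\lambda t}+O(m^4).\tag{16}$$

*Step 2: the swing.* Consider the period before $u$ first reaches $1/4$. By (15), $r_{2q}<0$ whenever $u'<1/10$, so $u'$ stays zero. Thus $\sigma\Theta$ increases, at a speed between two positive multiples of $m^2$.

While $\sigma\Theta\le1/2$, we have $r_{2q-1}<0$ near $u=0$, so $u$ stays zero. If $\sigma\Theta$ reaches $2$, then $\dot u\ge\varepsilon m/2$ from that time on. The period then ends within a further time $O(1/m)$, during which $\Theta$ moves by $O(m)$. In either case the period ends, with
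$$\tfrac12\le\sigma\Theta\le2+o(1).$$

*Step 3: reversal of the force.* When $u\ge1/4$, (15) gives $r_{2q-1}\ge m/6$. So $u$ reaches $1$ in time $O(1/m)$ and stays there. After that $r_{2q}\ge m/3$, and $u'$ reaches $1$ in time $O(1/m)$. Let $t_q$ be the time at which both have reached $1$.

During this step $\Theta$ moves by $O(m)$, so $1/3\le\sigma\Theta\le3$. Throughout the stage $|\theta|\le3+o(1)$, and $R<2m^{3/2}$ by (16). This justifies the working bounds.

Since $|\dot u|=O(m)$, the stage lasts at least a constant times $1/m$. Hence (16) gives $R(t_q)=O(m^2)\le m_{q+1}^{3/2}$. The state is ready for stage $q+1$.

*Step 4: the fixed coordinates.* We check that each is pressed against its endpoint throughout the stage.

- For $j=0$, (11) gives $r_0>0$.
- For $1\le j\le2q-2$, the last sum in (14) vanishes. The term $l=j$ contributes $(1+o(1))\bar w_j$, while $A_j+B_j\theta\ge-12\varepsilon\bar w_j$ and $\bar w_j\ge m$. Hence $r_j>0$.
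- For $j\ge2q+2$, the first sum vanishes. The term $l=2q+1$ contributes $-(1+o(1))m_{q+1}$, while $A_j+B_j\theta\le0.62\,m_{q+1}$. Hence $r_j<0$.
- For $j=2q+1$,
$$r_j\le\varepsilon m_{q+1}(-\sigma\Theta-1)-m(1-u)+o(m).$$
This is negative in Step 2 because $u\le1/4$, and in Step 3 because $\sigma\Theta\ge1/3$.

The constructed trajectory therefore satisfies (3). By Proposition 1(ii), it is the flow. Finally, $\bar w$ is $N$-admissible for every $N$, and the stage durations are bounded below. ∎

## 4. Bounding the length of trajectories

The *test error* of a state is the probability under $P$ that its classifier errs.

**Theorem 4.1.** *Suppose that the continuous symmetric kernel $k$ has a seesaw. There is $C_0$ such that, for each $C\ge C_0$, there are constants $c,p_0>0$ and a bounded discrete distribution $P$ with deterministic labels for which the following hold.*

(i) *The population flow does not converge, even weakly in $\ell^2(w)$, and $F_t$ does not converge pointwise. Along a sequence of times tending to infinity, the test error alternates between $p_0$ and $0$.*

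(ii) *Let $n$ be sufficiently large, draw $n$ independent samples from $P$, and put $\gamma=C/n$. With probability at least $1-2n^{-2}$, the test error of (2) alternates between $p_0$ and $0$ at least $n^{1/4}/\ln^3n$ times, and*
$$\frac1{\gamma\sqrt n}\int_0^\infty\|\dot\alpha\|\,dt\ge c\,\frac{n^{1/4}}{\ln^3n},\qquad\operatorname{Var}(F)\ge c\,\frac{n^{1/4}}{\ln^3n}.$$

Here $\gamma\sqrt n$ is the diameter of the box in (1).

*Proof.* Take the distribution of Section 3.1.2 with $\mu$ small and fixed. At a time $t_q$ from Theorem 3.1, we have $1/4\le\sigma_q\theta\le4$, and exactly the core coordinates are interior. Whichever of them is used to compute the offset, (4) shows that the decision function is
$$\bar s+\theta U+O(\mu)$$
on the support of $P$.

This function classifies the core and every $x_j$ with $j\ge1$ correctly. At $x_0$ it equals $-B_0\theta+O(\mu)$. The test error is thus $p_0=\bar w_0/C$ for odd $q$, and zero for even $q$.

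Between consecutive times $t_q$, the value of $\theta$ changes by at least $1/2$. Therefore

$$|\Delta a_\star|\ge\frac{|v_\star|}{2C},\qquad\big|\Delta\big(F(x_0)-F(z_\star)\big)\big|\ge\frac{B_0}4.\tag{17}$$

This proves (i).

For (ii), enumerate the indices. The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function has uniform error greater than $h$ with probability at most $2e^{-2nh^2}$. Hence, with probability at least $1-2n^{-2}$,
$$\|w^{(n)}-\bar w\|_\infty\le2C\sqrt{\ln n/n}.$$
For $N=\lceil n^{1/4}/\ln^3n\rceil+1$, the tolerance $\mu m_N^2$ in (9) has order $n^{-1/2}\ln^2n$. So $w^{(n)}$ is $N$-admissible for large $n$, and Theorem 3.1 applies.

A fixed positive fraction of the samples have index $\star$, and each of them has coordinate $\gamma a_\star$. Summing (17) over the $N-1$ swings gives both length bounds. ∎

**Remark 1.** The feasible set of the population problem is compact in $\ell^2(w)$, so the trajectory has cluster points. A Łojasiewicz inequality at one of them, with any exponent in $[0,1)$, would imply convergence by the argument of [9, Theorem 4.1]. Thus no such inequality holds, although the objective is quadratic.

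The next bound follows from standard estimates for convex gradient flows, as in [3]. It shows that indefiniteness is essential in Theorem 4.1.

**Theorem 4.2.** *If $k$ is positive semidefinite and $k(x,x)\le\kappa$, then every flow satisfies*
$$\operatorname{Var}(F)\le\sqrt{\pi\kappa C/2}.$$
*In particular, this holds for (2) with $\gamma=C/n$, for every $n$ and every training set.*

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $E(a)=\frac12\|F\|_{\mathcal H}^2-\sum_iw_ia_i$. By (3) and convexity, for every feasible $a'$,
$$\tfrac d{dt}E(a)=-\|\dot a\|_w^2,\qquad\tfrac12\tfrac d{dt}\|a-a'\|_w^2\le E(a')-E(a).$$
Taking $a'=0$ gives $\|a(h)\|_w\le h\sqrt C$. Taking $a'=a(T)$ gives
$$\int_0^Tt\|\dot a\|_w^2\,dt=\int_0^T\big(E(a(t))-E(a(T))\big)\,dt\le C/2.$$
Monotonicity of the normal cone also gives
$$\tfrac12\tfrac d{dt}\|a(t+h)-a(t)\|_w^2\le-\|F_{t+h}-F_t\|_{\mathcal H}^2.$$
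Multiply by $(1+t^2)/h^2$ and integrate by parts. The preceding bounds, Jensen's inequality and Fatou's lemma as $h\to0$ yield
$$\int_0^\infty(1+t^2)\|\dot F\|_{\mathcal H}^2\,dt\le C.$$
By Cauchy–Schwarz, $\int_0^\infty\|\dot F\|_{\mathcal H}\,dt\le\sqrt{\pi C/2}$. Finally, $|\dot F(x)|\le\sqrt\kappa\,\|\dot F\|_{\mathcal H}$. ∎

## 5. Applications to indefinite kernels

**Theorem 5.1.** *Each of the following kernels has a seesaw, so Theorem 4.1 applies to it.*

(i) *The sigmoid kernel $\tanh(\rho_1\langle x,z\rangle+\rho_2)$, for $\rho_1>0$, $\rho_2\in\mathbb R$ and $d\ge3$.*

(ii) *The Epanechnikov kernel $(1-\|x-z\|^2/\rho)_+^p$, for $\rho,p>0$ and $d\ge\lfloor4^p\rfloor+2$.*

(iii) *The linear kernel $x^T\operatorname{diag}(1,1,-1,-1)z$ on $\mathbb R^4$.*

We prove the three parts in turn.

### 5.1. The sigmoid kernel

Let $T(t)=\tanh(\rho_1t+\rho_2)$, $\tau=T(1)$ and $h=T(2)-\tau>0$. Choose $c\in(0,(1-\tau)/2)$ so close to the right endpoint that $T^{-1}(\tau+2c)>\xi^2$, where $\xi=T^{-1}(\tau+c)$. Take
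$$z_1=\xi e_1+\sqrt{T^{-1}(\tau+2c)-\xi^2}\;e_3,\qquad z_2=e_1,\qquad z_3=e_1+e_2,$$
with labels $+1,+1,-1$. Then
$$K=\begin{pmatrix}\tau+2c&\tau+c&\tau+c\\ \tau+c&\tau&\tau\\ \tau+c&\tau&\tau+h\end{pmatrix},$$
and $u^TKu=hu_3^2$ for zero-sum $u$. Conditions (S1) and (S2) hold with
$$v=(1,-1,0),\qquad\beta_v=-c,\qquad\bar g=(1,1,-2)/h,\qquad\bar\beta=1-c/h.$$

The $z_i$ are linearly independent. Hence $\mathbf k(x)=(k(z_i,x))_{i=1}^3$ is a submersion of $\mathbb R^d$ onto $(-1,1)^3$. Both $\bar s$ and $U$ are affine functions of $\mathbf k$, with independent linear parts.

Choose $t$ with $(1-\tau)/2<t<1-\tau-c$, and choose $\zeta$ with $\mathbf k(\zeta)=\mathbf k(z_2)+t\mathbf 1$. Since $\bar g$ and $v$ are zero-sum, (S3) holds. Condition (S4) follows from
$$k(\zeta,\zeta)+k(z_2,z_2)-2k(\zeta,z_2)<1-\tau-2t<0.$$
Finally, $\bar s$ takes both signs, so its zero plane meets the open cube $(-1,1)^3$. The function $U$ is not constant on this intersection, which gives (S5).

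### 5.2. The Epanechnikov kernel

Rescale so that $\rho=1$, and write $\varphi(r)=(1-r^2)_+^p$. Put $m=\lfloor4^p\rfloor+1$ and $c=m^{-1/2}$. The function $\varphi$ maps $J=(1/\sqrt2,1)$ onto $(0,2^{-p})$, which contains $c$. Choose $\ell'<\ell$ in $J$ with $\varphi(\ell)=c$, and put $c'=\varphi(\ell')>c$.

Let $e_0,\dots,e_m$ be orthonormal. For parameters $r\in J$ and $L\in\mathbb N$, the core consists of the following points.

- Two *centres* $o_\pm=\pm(r+\ell)e_0$, labelled $-1$.
- For each centre, the $m$ *leaves* $\pm re_0$ and $o_\pm+\ell e_i$ ($1\le i<m$), labelled $+1$.
- The points $\ell'e_i$ ($1\le i\le m$), labelled $-1$.
- A further $L$ points, far from each other and from all the rest, labelled $-1$.

Distinct core points are more than $1$ apart, except for a centre and its own leaves, whose kernel value is $c$. Since $mc^2=1$, the form of $K$ on one centre and its leaves is
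$$\sum_{\text{leaves}}(u_{\rm leaf}+cu_{\rm centre})^2.$$
Thus $K$ is positive semidefinite. Its null space is spanned by the vectors $v^\pm$ that equal $-1$ at $o_\pm$, $c$ at its leaves, and zero elsewhere. Each has sum $\sqrt m-1>0$. So (S2) holds with $v=v^+-v^-$, and we take $\beta_v=0$.

Let $\mathbf 1_-$ be the indicator of the negative points, and set
$$\bar\beta=\frac{1+c}{1-c},\qquad t=\frac{(1+\bar\beta)(m+L+2)}{2(\sqrt m-1)},\qquad\bar g=-(1+\bar\beta)\mathbf 1_-+t(v^++v^-).$$
Then $\bar g$ is zero-sum. Since $\bar\beta-c(1+\bar\beta)=1$, condition (S1) holds.

Take $\zeta=0$. Then $U(0)=0$ and
$$\bar s(0)=\bar\beta-(1+\bar\beta)mc'+2tc\,\varphi(r).$$
The first two terms have negative sum, and $t\to\infty$ with $L$. For large $L$ we can therefore choose $r\in J$ with $\bar s(0)=1$, and then $\varphi(r)=O(1/t)$. Both functions are smooth near zero. The gradient of $U$ at zero is a nonzero multiple of $e_0$, while that of $\bar s$ has a nonzero $e_1$ component. This gives (S3).

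Put coefficient $1$ at the origin and $-c'$ at each $\ell'e_i$, and add $t'v^+$ with $t'=(mc'-1)/(\sqrt m-1)$. The resulting vector is zero-sum, and its quadratic form is
$$1-mc'^2+2t'c\,\varphi(r).$$
This is negative for large $L$, which gives (S4).

For $r'\in J$, the only core point within distance $1$ of $o_++r'e_0$ is $o_+$. At that point,
$$\bar s=\bar\beta-(1+\bar\beta+t)\varphi(r'),\qquad U=-\varphi(r')\ne0.$$
For large $L$, some $r'\in J$ makes $\bar s$ vanish. This gives (S5).

### 5.3. The linear kernel

Take $z_1=e_1+e_2+e_3$, $z_2=e_1$ and $z_3=-e_1$, with labels $+1,+1,-1$. Let $v=(1,-1,0)$ and $\bar g=(1,1,-2)/4$, with both offsets zero. Then
$$U(x)=\langle x,e_2-e_3\rangle,\qquad\bar s(x)=\langle x,e_1\rangle+U(x)/4,$$
and $u^TKu=4u_3^2$ for zero-sum $u$. Put $\zeta=e_1+e_4$ and $x_0=e_2-e_1/4$. The form of $k$ at $\delta_\zeta-\delta_{z_2}$ equals $-1$, and the other conditions follow by substitution. This completes the proof of Theorem 5.1. ∎

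## 6. Conclusion

The convergence theorem of Liu and Xue holds for each finite training set, but it does not extend to the large-sample limit. For the kernels of Theorem 5.1 and every sufficiently large $C$, there is a noise-free distribution on which the limiting network, started at zero, oscillates forever. On samples from that distribution, the normalized length of the trajectory grows at least polynomially in $n$. For bounded positive semidefinite kernels, the kernel expansion has uniformly bounded variation.

The distributions are discrete and depend on the kernel and on $C$. The oscillation $p_0$ in test error is small, although it is independent of $n$. We do not claim that the exponent $1/4$ is optimal. Two negative squares suffice for nonconvergence, and we leave open whether one can suffice.
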